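# A Short Proof of the Oracle Property of the Modified Lasso in Regression with Stationary Autoregressive Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Li and Tsai (2007) proved the *oracle* property of a modified lasso for regression with autoregressive errors (REGAR). Their setting has fixed dimension, stationary errors, and stationary ergodic covariates independent of the errors. The tuning parameters are of smaller order than $n^{-1/2}$ on the nonzero coefficients and of larger order on the others. We give a short proof of their theorem, in which the existence of the local minimizer, its rate and its sparsity all come from squaring one linear equation. The same equation then gives the normal limit. No preliminary consistency argument is needed, second moments suffice, and the tuning parameters may be random. Two supplements show that the estimator is the global minimizer with probability tending to one, and recover the limit law of the traditional lasso under $n^{-1/2}$ tuning.

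Key words: Adaptive Lasso; Autoregressive Errors; Oracle Property; REGAR

## 1 Introduction

A regression fitted to a time series often has correlated errors, which are commonly modeled by an autoregression. The analyst must then choose both the covariates and the lags. Wang, Li and Tsai (2007), hereafter WLT, made the two choices together by adding a lasso penalty (Tibshirani, 1996) to the conditional sum of squares. Their main result, Theorem 3, concerns a modified lasso with one tuning parameter for each coefficient. Suitably tuned, it has the same limit law as least squares in the true submodel. Yoon, Park and Lee (2013) obtained related results for other penalties.

The proof in WLT follows the three stages of Fan and Li (2001). First, a five-term expansion of the criterion on a shrinking sphere produces a $\sqrt n$-consistent local minimizer. Second, this rate is inserted into an expansion of the gradient to prove sparsity. Third, an expansion in the reduced model gives normality.

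Other proofs are available for an exactly quadratic loss. Zou (2006) uses a limit theorem for minimizers of convex processes, in the manner of Knight and Fu (2000), followed by an argument for sparsity. The most elementary treatments known to us are those of Amann and Schneider (2018) and Suzuki and Yoshida (2018). They obtain the rate by comparing values of the criterion and then turn to first-order conditions. The REGAR loss, however, is a nonconvex quartic and can have several minima (Dufour, Gaudry and Liem, 1980). To use these arguments here, one must also localize the estimator and control the nonquadratic part of the loss.

We minimize the criterion over a small *fixed* ball. The estimation error $h$ and a shifted gradient $g$ then satisfy
$$Hh+g=\text{a small vector},\qquad h'g\ge 0,$$
where $H$ is positive definite. The inequality prevents cancellation in the equation, so $h$ and $g$ are both small. Smallness of $h$ gives the rate and puts the minimizer in the interior of the ball. Smallness of $g$ forces the exact zeros. What is left of the equation gives normality.

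The ingredients have precedents. Testing a constrained stationary point against the true parameter is central to Loh and Wainwright (2015). The squaring step is the computation behind the nonexpansiveness of resolvents and proximal maps (Minty, 1962; Moreau, 1965), and Quaini and Trojani (2022) study oracle properties through proximal maps. Comparing a gradient with a tuning parameter to detect zeros is standard (Fan and Li, 2001). Our contribution is to combine these devices so that one estimate replaces the separate stages.

Section 2 defines the model and the estimators, Section 3 states the results, and Section 4 discusses them. Appendices A and B contain the whole proof of the oracle theorem. Appendices C and D prove the two supplements, on which that proof does not depend.

## 2 The Model and the Lasso Criteria

The observations follow
$$y_t=x_t'\beta^0+e_t,\qquad e_t=\sum_{j=1}^q\phi_j^0e_{t-j}+\epsilon_t,\qquad t=1,\dots,n_0,$$
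where $x_t\in\mathbb R^p$ and the $\epsilon_t$ are independent and identically distributed with mean $0$ and variance $\sigma^2\in(0,\infty)$. The dimensions $p$ and $q$ are fixed. Put $n=n_0-q$ and $\theta=(\beta',\phi')'$, and let $\theta^0$ be the true value. The mean squared residual is
$$\ell_n(\theta)=\frac1n\sum_{t=q+1}^{n_0}\Big\{y_t-x_t'\beta-\sum_{j=1}^q\phi_j(y_{t-j}-x_{t-j}'\beta)\Big\}^2 .$$
After division by $n$, the modified lasso (lasso\*) criterion of WLT is
$$Q_n(\theta)=\ell_n(\theta)+\sum_{j=1}^{p+q}\tau_j|\theta_j|, \tag{1}$$
where $(\tau_1,\dots,\tau_{p+q})=(\lambda_1^*,\dots,\lambda_p^*,\gamma_1^*,\dots,\gamma_q^*)$. These tuning parameters are nonnegative and may depend on $n$ and on the data. The traditional lasso is the case $\lambda_j^*=\lambda_n$ and $\gamma_j^*=\gamma_n$.

## 3 Theoretical Properties

Let $\mathcal S=\{j:\theta_j^0\ne0\}$. A subscript $\mathcal S$ selects the corresponding coordinates. Define
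$$a_n=\max_{j\in\mathcal S}\tau_j,\qquad b_n=\min_{j\notin\mathcal S}\tau_j,$$
with $\max\emptyset=0$ and $\min\emptyset=\infty$. We take $\operatorname{sgn}(0)=0$, and write
$$x_t(\phi)=x_t-\sum_{j=1}^q\phi_jx_{t-j},\qquad \eta_t=(e_{t-1},\dots,e_{t-q})'.$$
We use three of the conditions of WLT and keep their labels.

(C.1) The processes $\{x_t\}$ and $\{\epsilon_t\}$ are independent.

(C.2) The polynomial $1-\sum_j\phi_j^0z^j$ has no zero with $|z|\le1$, and $\{e_t\}$ is the stationary solution of the autoregression.

(C.4) The process $\{x_t\}$ is strictly stationary, ergodic and square integrable, and $B=\mathrm E\{x_t(\phi^0)x_t(\phi^0)'\}$ is positive definite.

Stationarity of $\{e_t\}$ is implicit in WLT, whose limit law involves its autocovariances. Their fourth-moment condition (C.3) is not needed. Let $C=\mathrm E(\eta_t\eta_t')$, $\Sigma=\operatorname{diag}\{B,C\}$ and $\Sigma_0=\Sigma_{\mathcal S\mathcal S}$.

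### 3.1 The Lasso\* Estimator

We need two facts about the unpenalized loss.

**Lemma 1.** *Assume (C.1), (C.2) and (C.4).*

*(i) Almost surely, $\nabla^2\ell_n\to\nabla^2\ell$ uniformly on compact sets, where $\ell$ is a nonrandom polynomial and $\nabla^2\ell(\theta^0)=2\Sigma$ is positive definite.*

*(ii) The vector $Z_n=-\nabla\ell_n(\theta^0)$ satisfies $\sqrt nZ_n\to_dN(0,4\sigma^2\Sigma)$.*

Appendix A proves the lemma. By part (i), we can fix a closed ball $\mathcal B$ of positive radius about $\theta^0$ and a constant $c>0$ such that, almost surely for all large $n$,
$$\text{the eigenvalues of }\nabla^2\ell_n(\theta)\text{ lie in }[c,1/c]\text{ for all }\theta\in\mathcal B. \tag{2}$$
We take the radius smaller than every $|\theta_j^0|$ with $j\in\mathcal S$, so these coordinates keep their signs on $\mathcal B$. Let $\hat\theta^*$ be a measurable minimizer of the continuous function $Q_n$ over the compact set $\mathcal B$.

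**Theorem 1.** *Assume (C.1), (C.2), (C.4) and $a_n\to_p0$.*

*(i) With probability tending to one, $\hat\theta^*$ is a local minimizer of $Q_n$ on $\mathbb R^{p+q}$, and the only one in $\mathcal B$. Moreover, $\hat\theta^*-\theta^0=O_p(n^{-1/2}+a_n)$.*

*(ii) If $b_n/(n^{-1/2}+a_n)\to_p\infty$, then $P\{\operatorname{sgn}(\hat\theta_j^*)=\operatorname{sgn}(\theta_j^0)\text{ for all }j\}\to1$.*

*(iii) If $\sqrt na_n\to_p0$ and $\sqrt nb_n\to_p\infty$, then $P(\hat\theta^*_{\mathcal S^c}=0)\to1$ and*
$$\sqrt n(\hat\theta^*_{\mathcal S}-\theta^0_{\mathcal S})\to_dN(0,\sigma^2\Sigma_0^{-1}).$$

Appendix B proves the theorem. By part (i), *every* consistent sequence of local minimizers equals $\hat\theta^*$ with probability tending to one. Hence part (iii) contains Theorem 3 of WLT in full, together with the accompanying sparsity. Part (i) contains their Lemma 1.

**Remark 1.** Statement (2) also gives the local convexity asserted in Theorem 4 of WLT.

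### 3.2 The Global Minimizer and the Lasso Estimator

The ball $\mathcal B$ is only a device of the proof, as the next result shows.

**Theorem 2.** *Assume (C.1), (C.2), (C.4) and $a_n\to_p0$. With probability tending to one, $\hat\theta^*$ is the unique global minimizer of $Q_n$ on $\mathbb R^{p+q}$.*

This is proved in Appendix C. It allows us to recover Theorem 1 of WLT, on the traditional lasso, for the global minimizer.

**Theorem 3.** *Assume (C.1), (C.2) and (C.4). Let $\hat\theta$ be the traditional lasso estimator, where $\sqrt n\lambda_n\to\lambda_0$ and $\sqrt n\gamma_n\to\gamma_0$ with $\lambda_0,\gamma_0\in[0,\infty)$. Put $\tau_j^0=\lambda_0$ for $j\le p$ and $\tau_j^0=\gamma_0$ for $j>p$. Let $T(w)$ be the unique minimizer over $\delta$ of*
$$-2\delta'w+\delta'\Sigma\delta+\sum_{j\in\mathcal S}\tau_j^0\operatorname{sgn}(\theta_j^0)\delta_j+\sum_{j\notin\mathcal S}\tau_j^0|\delta_j|. \tag{3}$$
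*Then $\sqrt n(\hat\theta-\theta^0)\to_dT(w)$, where $w\sim N(0,\sigma^2\Sigma)$.*

Appendix D derives this from the linear equation used for Theorem 1 and the continuous mapping theorem in $\mathbb R^{p+q}$.

## 4 Discussion

The proof of Theorem 1 saves work in three places. First, the loss is treated as a polynomial with convergent coefficients, so there are no remainder terms to list and bound. Second, the sign condition $h'g\ge0$ holds even on the boundary of the ball, so the minimizer does not have to be located beforehand. Third, one identity bounds the error and the gradient together, so sparsity needs no further estimate. The only probabilistic limit theorems used, apart from Slutsky's lemma, are the ergodic theorem and a martingale central limit theorem. Both are applied to the unpenalized loss.

As in WLT, the conclusions hold for fixed $p$, $q$ and $\theta^0$. They are not uniform in $\theta^0$; see Amann and Schneider (2018) for the consequences in linear regression. Tuning parameters chosen by cross-validation or BIC are covered only if they satisfy the stated conditions on $a_n$ and $b_n$.

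## Appendix

### Appendix A: Proof of Lemma 1

By (C.2), $e_t=\sum_{i\ge0}\psi_i\epsilon_{t-i}$ with $\psi_0=1$ and $\sum_i|\psi_i|<\infty$ (Brockwell and Davis, 1991, Section 3.1). The product of an ergodic system and a mixing one is ergodic (Petersen, 1983, Section 2.6). Hence $\{(x_t,\epsilon_t,e_t)\}$ is stationary and ergodic.

(i) With $u=\beta-\beta^0$ and $v=\phi-\phi^0$, the residual at time $t$ is
$$\epsilon_t-v'\eta_t-u'x_t(\phi). \tag{A.1}$$
Thus $\ell_n$ is a polynomial of degree at most four. Its coefficients are averages of stationary terms that are quadratic in the data, and hence integrable. By the ergodic theorem they converge almost surely to the coefficients of $\ell=\mathrm E\ell_n$. All derivatives therefore converge uniformly on compact sets.

The three terms of (A.1) are independent and the first two have mean zero, so
$$\ell(\theta)=\sigma^2+v'Cv+\mathrm E\{u'x_t(\phi)\}^2 .$$
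The part of degree two in $(u,v)$ is $u'Bu+v'Cv$, which gives $\nabla^2\ell(\theta^0)=2\Sigma$. If $v_j$ is the first nonzero entry of $v$, then $v'\eta_t$ is $v_j\epsilon_{t-j}$ plus a function of earlier innovations. Hence $v'Cv\ge v_j^2\sigma^2>0$, and $\Sigma$ is positive definite.

(ii) By (A.1), $Z_n=2n^{-1}\sum_tz_t\epsilon_t$, where $z_t=(x_t(\phi^0)',\eta_t')'$ and $\mathrm E(z_tz_t')=\Sigma$. The innovation $\epsilon_t$ is independent of the covariate process and the earlier innovations jointly. So $\{z_t\epsilon_t\}$ is a stationary ergodic martingale difference sequence with covariance $\sigma^2\Sigma$.

For a real, square integrable, stationary ergodic martingale difference sequence $\{d_t\}$, one has $n^{-1/2}\sum_{t=1}^nd_t\to_dN(0,\mathrm Ed_1^2)$ (Billingsley, 1961). Applying this to each linear combination of the entries of $z_t\epsilon_t$ proves (ii). ∎

### Appendix B: Proof of Theorem 1

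We work on the event (2), whose probability tends to one. Let $f_j=\tau_j\operatorname{sgn}(\theta_j^0)$. Then $\|f\|\le\sqrt{p+q}\,a_n$, and
$$Q_n(\theta)=\ell_n(\theta)+f'\theta+\sum_{j\notin\mathcal S}\tau_j|\theta_j|\qquad(\theta\in\mathcal B). \tag{A.2}$$
Put
$$h=\hat\theta^*-\theta^0,\qquad g=-\nabla\ell_n(\hat\theta^*)-f,\qquad H=\int_0^1\nabla^2\ell_n(\theta^0+sh)\,ds .$$
The eigenvalues of the symmetric matrices $H$ and $H^{-1}$ lie in $[c,1/c]$. The fundamental theorem of calculus gives
$$Hh+g=Z_n-f. \tag{A.3}$$

By (A.2), $Q_n(\theta^0+sh)$ is a polynomial in $s$ on $[0,1]$. It is smallest at $s=1$, so its derivative there, $-h'g+\sum_{j\notin\mathcal S}\tau_j|h_j|$, is at most zero. Hence $h'g\ge0$. Now square (A.3) in the norm defined by $H^{-1}$:
$$h'Hh+2h'g+g'H^{-1}g=(Z_n-f)'H^{-1}(Z_n-f).$$
Dropping the nonnegative middle term and using Lemma 1(ii), we obtain
$$\big(\|h\|^2+\|g\|^2\big)^{1/2}\le\|Z_n-f\|/c=O_p(n^{-1/2}+a_n). \tag{A.4}$$

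(i) The rate is contained in (A.4). In particular $h\to_p0$. So, with probability tending to one, $\hat\theta^*$ is interior to $\mathcal B$ and is a local minimizer on $\mathbb R^{p+q}$. There is no other in $\mathcal B$, because (2) makes $Q_n$ strictly convex there.

(ii) At an interior minimizer, the partial derivative of (A.2) vanishes in each nonzero coordinate. Thus $g_{\mathcal S}=0$, while $\hat\theta_j^*\ne0$ for some $j\notin\mathcal S$ would give $|g_j|=\tau_j\ge b_n$. By (A.4), $\|g\|<b_n$ with probability tending to one, and then $h_{\mathcal S^c}=\hat\theta^*_{\mathcal S^c}=0$. The signs on $\mathcal S$ are correct by the choice of $\mathcal B$.

(iii) The hypotheses imply that of (ii). So, with probability tending to one, $g_{\mathcal S}=0$ and $h_{\mathcal S^c}=0$, and the rows of (A.3) indexed by $\mathcal S$ read
$$H_{\mathcal S\mathcal S}\,\sqrt nh_{\mathcal S}=\sqrt n(Z_n)_{\mathcal S}-\sqrt nf_{\mathcal S}.$$
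Lemma 1(i) and $h\to_p0$ give $H\to_p2\Sigma$. The right side converges in distribution to $N(0,4\sigma^2\Sigma_0)$, by Lemma 1(ii) and $\sqrt na_n\to_p0$. Slutsky's lemma yields $\sqrt nh_{\mathcal S}\to_dN(0,\sigma^2\Sigma_0^{-1})$. ∎

### Appendix C: Proof of Theorem 2

Let $e(\phi)$ be the $n$-vector with entries $e_t-\phi'\eta_t$, and let $X(\phi)$ be the matrix with rows $x_t(\phi)'$. By (A.1), $n\ell_n(\theta)=\|e(\phi)-X(\phi)u\|^2$. Let $\Pi$ be the orthogonal projection onto the column space of the matrix with rows $(x_t',\dots,x_{t-q}')$. Then $\Pi X(\phi)=X(\phi)$ for every $\phi$.

The matrix $\Pi$ is independent of the innovations and has rank at most $p(q+1)$. So, for each lag $i$,
$$\mathrm E\|\Pi(\epsilon_{t-i})_t\|^2=\sigma^2\,\mathrm E\operatorname{tr}\Pi\le\sigma^2p(q+1).$$
Minkowski's inequality and $\sum_i|\psi_i|<\infty$ give $\|\Pi(e_{t-j})_t\|=O_p(1)$ for $0\le j\le q$. Therefore $\|\Pi e(\phi)\|^2\le O_p(1)(1+\|v\|^2)$, uniformly in $\phi$.

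The cross term in the loss satisfies
$$2|e(\phi)'X(\phi)u|\le2\|\Pi e(\phi)\|^2+\tfrac12\|X(\phi)u\|^2 .$$
Also, $\|e(\phi)\|^2/n$ is a quadratic in $v$ whose coefficients converge to those of $\sigma^2+v'Cv$. With $B_n(\phi)=X(\phi)'X(\phi)/n$, it follows that for all $\theta$,
$$\ell_n(\theta)-\ell_n(\theta^0)\ge v'Cv+\tfrac12u'B_n(\phi)u-\rho_n(1+\|v\|^2), \tag{A.5}$$
where $\rho_n=o_p(1)$ does not depend on $\theta$.

On the set $A_n=\{\theta:Q_n(\theta)\le Q_n(\theta^0)\}$, the left side of (A.5) is at most $a_n\sum_j|\theta_j^0|=o_p(1)$. Since $C$ is positive definite and $u'B_n(\phi)u\ge0$, we get $\sup_{A_n}\|v\|\to_p0$. The entries of $B_n(\phi)$ are quadratics in $v$ with convergent coefficients, so $B_n(\phi)\to_pB$ uniformly on $A_n$. A second use of (A.5) gives $\sup_{A_n}\|u\|\to_p0$.

Thus $A_n\subset\mathcal B$ with probability tending to one. On that event, $Q_n(\theta)>Q_n(\theta^0)\ge Q_n(\hat\theta^*)$ for every $\theta\notin\mathcal B$. Uniqueness within $\mathcal B$ follows from (2). ∎

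### Appendix D: Proof of Theorem 3

Here $a_n=O(n^{-1/2})$. By Theorem 2 we may work on the event that $\hat\theta=\hat\theta^*$ is the global minimizer, and use the notation of Appendix B. Theorem 1(i) gives $\hat\delta=\sqrt nh=O_p(1)$, and so $H\to_p2\Sigma$.

Taking one-sided partial derivatives of (1) shows that $-\partial_j\ell_n(\hat\theta)=\tau_js_j$, where $|s_j|\le1$ and $s_j=\operatorname{sgn}(\hat\theta_j)$ whenever $\hat\theta_j\ne0$. The sign of $\hat\theta_j$ is that of $\theta_j^0$ for $j\in\mathcal S$, and that of $\hat\delta_j$ otherwise. So $m=(\tau_j^0s_j)_j$ is a subgradient at $\hat\delta$ of the convex penalty in (3). Consequently,
$$\hat\delta=T(w_n),\qquad\text{where }w_n=\Sigma\hat\delta+m/2 .$$
By (A.3),
$$2w_n-\sqrt nZ_n=(2\Sigma-H)\hat\delta+\big((\tau_j^0-\sqrt n\tau_j)s_j\big)_j=o_p(1),$$
and hence $w_n\to_dN(0,\sigma^2\Sigma)$.

Finally, let $d=T(w)-T(\tilde w)$. Subtracting the optimality conditions for (3) at $w$ and $\tilde w$, and using monotonicity of subgradients, gives $d'\Sigma d\le d'(w-\tilde w)$. So $T$ is Lipschitz, and the continuous mapping theorem applies. ∎
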